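\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Reg}{\mathrm{Regret}}

\begin{document}

\begin{center}
{\Large\bf A short proof of the square-root regret bound for\\[2pt] continuous-time episodic Markov decision processes}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We give a short, self-contained proof of Gao and Zhou's regret bound for CT-UCBVI, an optimistic algorithm for learning finite-horizon continuous-time Markov decision processes. The algorithm, the assumptions and the constants are unchanged. We compare the true and empirical Bellman operators through a scalar linear differential equation, and we sum the exploration bonuses against the time spent at each state--action pair. Beyond elementary probability, the proof uses only Hoeffding's lemma. It also reduces the factor multiplying the planning error from exponential to linear in the horizon.
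\end{abstract}

\section{Introduction}

In episodic reinforcement learning (RL), an agent controls an unknown system for $K$ episodes of length $H$. Its regret is the expected reward that it loses by not knowing the system. When the system is a continuous-time Markov decision process (CTMDP), each action is followed by an exponential holding time with an unknown rate. An episode then contains an unbounded number of decisions, and its last holding time is cut short by the horizon.

\citet{GZ} introduced the CT-UCBVI algorithm for this problem, building on the discrete-time algorithms of \citet{JOA} and \citet{AOM}. Their main result, Theorem~1 of their paper, is an explicit regret bound of order $\sqrt K$ up to logarithmic factors. Its proof consists of six lemmas and two propositions. It draws on the dynamic programming theory of \citet{Mamer} and \citet{HG}, two lemmas of \citet{JOA}, and estimates for tails and maxima of Poisson variables. We know of no other proof.

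In this paper we prove the same theorem from three short lemmas and one proposition. The savings come from three sources.

\begin{itemize}
\item[(a)] First, we work only with the function $u$ that the planner returns. Applied to $u$, the empirical and true Bellman operators differ by the solution of a scalar linear differential equation, whose forcing term lies between zero and twice the bonus. One telescoping sum then gives both optimism and the regret of an episode. We need no optimality equation, no limit of value iteration and no inductive proof of optimism.

\item[(b)] Second, we charge the bonus per unit of time rather than per decision. An episode adds at most $H$ to the time spent at a state--action pair, however many jumps it contains, and the bonus decreases as this time grows. The total bonus is thus a Riemann sum of a monotone function. This replaces a separate pigeon-hole argument for each jump index, a coupling with $K$ Poisson processes, a bound on their maximum, and a reduction of the rate bonus to the transition bonus.

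\item[(c)] Third, the confidence bounds for rates and for transition probabilities both follow from Markov's inequality and one likelihood ratio, which accounts for the truncation of holding times exactly. This also avoids a step of the original argument that is not valid as written; see Remark~\ref{rem:poisson}.
\end{itemize}

The individual tools are known, and our contribution is the way they are combined. Telescoping Bellman residuals is standard in discrete time; see, e.g., \citet{OVRW} and \citet{FR}. The likelihood ratio is the classical exponential martingale of a point process \citep{Bremaud}, and \citet{HRMS} give a general account of tail bounds obtained from such martingales. The union bound over sets of states is as in \citet{Weissman}, and the Riemann sum is a continuous form of Lemma~19 of \citet{JOA}. From \citet{GZ} we keep two ideas: joining the holding times at a pair end to end, and paying for the transition bonus with observed jumps.

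Other regret analyses with random holding times concern different models. \citet{FL} treat average-reward semi-Markov decision processes, and \citet{GZlog} obtain logarithmic instance-dependent bounds for average-reward CTMDPs. \citet{DMR} study finite-horizon MDPs with options. More recently, \citet{GIWC} obtain regret of order $K^{2/3}$ when the dynamics vary with time and decisions occur at a known constant rate.

Sections~\ref{sec:model} and~\ref{sec:alg} recall the model and the algorithm. Section~\ref{sec:result} states the theorem, Section~\ref{sec:proofs} proves it, and Section~\ref{sec:conclusion} concludes.

\section{Episodic RL in a Finite CTMDP}\label{sec:model}

The state space $\cS$ has $S$ elements, the action space $\cA$ has $A$ elements, and $H>0$ is the horizon. Each pair $z=(x,a)$ has a reward rate $r(z)$, a holding-time rate $\lambda(z)$ and a next-state distribution $p(\cdot|z)$. The agent knows $r$ but neither $\lambda$ nor $p$.

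\begin{assumption}\label{ass}
For all $z$ we have $0\le r(z)\le 1$ and $0<\lambda_{\min}\le\lambda(z)\le\lambda_{\max}$. The agent knows $\Lambda:=\lambda_{\max}$.
\end{assumption}

A policy is a measurable map $\pi:\cS\times[0,H]\to\cA$. An episode is a sequence of \emph{sojourns}, the first of which starts at a fixed state $x_0$ with remaining time $h_0=H$. If sojourn $i$ starts at $x_i$ with remaining time $h_i$, the agent plays $a_i=\pi(x_i,h_i)$, and we write $z_i=(x_i,a_i)$. Given the past, an exponential time $\tau_i$ of rate $\lambda(z_i)$ and a state $y_i\sim p(\cdot|z_i)$ are drawn independently. Put
\[
\sigma_i:=\tau_i\wedge h_i,\qquad \xi_i:=1_{\{\tau_i<h_i\}}.
\]
The sojourn lasts $\sigma_i$ and earns $r(z_i)\sigma_i$. If $\xi_i=1$, it ends with a \emph{jump}, and $(x_{i+1},h_{i+1})=(y_i,h_i-\sigma_i)$. Otherwise the episode ends and $y_i$ is not observed.

Let $V^\pi:=\E^\pi\sum_i r(z_i)\sigma_i\in[0,H]$ and $V^*:=\sup_\pi V^\pi$. An algorithm that selects the policy $\pi^k$ for episode $k$ from the earlier episodes has regret
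\[
\Reg(K):=\E\sum_{k=1}^K\big(V^*-V^{\pi^k}\big)\le KH .
\]

Let $u$ be a measurable function with $0\le u(x,t)\le t$ on $\cS\times[0,H]$. The Bellman operator of action $a$ is given, with $z=(x,a)$, by
\begin{equation}\label{eq:T}
\cT^a u(x,t):=\int_0^t e^{-\lambda(z)(t-s)}\Big[r(z)+\lambda(z)\sum_y p(y|z)\,u(y,s)\Big]ds .
\end{equation}
This is the mean of $r(z)\sigma+u(y,t-\sigma)$ for a sojourn at $z$ that starts with remaining time $t$. In particular, $0\le\cT^a u(x,t)\le t$.

\section{The CT-UCBVI Algorithm}\label{sec:alg}

The algorithm of \citet{GZ} takes a confidence parameter $\delta\in(0,1)$ and accuracies $\epsilon_k>0$. Set
\[
C:=\frac{\Lambda}{1-e^{-\Lambda H}}\vee 1,\qquad L:=4\ln\frac{2SAK}{\delta},\qquad M:=2\ln\frac{2^S SAHK^2}{\delta}.
\]
Note that $L>1$. Since $v/(1-e^{-v})=\frac v2+\frac v2\coth\frac v2\ge \frac v2+1\ge\sqrt{1+v}$ for $v>0$, we also have
\begin{equation}\label{eq:C}
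C\ge\Lambda,\qquad CH\ge\sqrt{1+\Lambda H}.
\end{equation}

In the first $k-1$ episodes, let $T^k(z)$ be the time spent at $z$, let $N^k(z,y)$ be the number of jumps from $z$ to $y$, and let $N^k(z):=\sum_yN^k(z,y)$. (The last count is called $N^{k,+}$ in the original paper.) The estimates are
\[
\hat\lambda_k(z):=\frac{N^k(z)}{T^k(z)}\wedge\Lambda,\qquad \hat p_k(y|z):=\frac{N^k(z,y)}{N^k(z)},
\]
both taken to be zero if $N^k(z)=0$. The bonus is
\begin{equation}\label{eq:b}
b^k(z):=CH\big(H\beta_k(z)+\alpha_k(z)\big),\qquad
\beta_k(z):=\sqrt{\frac{\Lambda L}{T^k(z)\vee (L/\Lambda)}},\qquad
\alpha_k(z):=\sqrt{\frac{M}{N^k(z)\vee1}} .
\end{equation}
Let $\cT^{a,k}$ be the operator \eqref{eq:T} with $(r+b^k,\hat\lambda_k,\hat p_k)$ in place of $(r,\lambda,p)$, and let
\[
\Phi_k u(x,t):=t\wedge\max_{a}\cT^{a,k}u(x,t).
\]
In episode $k$, CT-UCBVI performs two steps.
\begin{enumerate}
\item Starting from $u_0=0$, compute $u_n=\Phi_ku_{n-1}$ until $\|u_n-u_{n-1}\|_\infty<\epsilon_k$. Call the last iterate $\hat V^k$.
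\item Execute $\pi^k(x,t)\in\arg\max_a\cT^{a,k}\hat V^k(x,t)$, breaking ties by any measurable rule.
\end{enumerate}

The kernel of $\cT^{a,k}$ is nonnegative and has mass at most $1-e^{-\Lambda H}$. Hence, for any constant $c\ge0$,
\begin{equation}\label{eq:Phi}
u\le u'+c\quad\Longrightarrow\quad \Phi_ku\le\Phi_ku'+(1-e^{-\Lambda H})\,c .
\end{equation}
As $u_1\ge u_0$, it follows that the iterates increase and that Step~1 terminates. Each iterate is continuous in $t$ and satisfies $0\le u_n(x,t)\le t$.

\section{Main Result}\label{sec:result}

Inequality \eqref{eq:GZ} below is Theorem~1 of \citet{GZ}, with the value of $\delta$ chosen in its proof. The conditions on $K$ and $H$ serve only to make $\delta<1$ and the right-hand side well defined.

\begin{theorem}\label{thm}
Let $K\ge2$, $2KH>1$ and $\delta=1/(2KH)$. For every CTMDP satisfying Assumption~\ref{ass}, the regret of CT-UCBVI satisfies
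\begin{align}
\Reg(K)\le{}&3(CH+1)\sqrt{SAK}\Big(H+\frac1{\lambda_{\min}}\Big)(\Lambda H+1)\frac{\ln K}{\ln(\ln K+1)}\notag\\
&\times\Big(\sqrt{2S+6\ln(2SAKH)}+4\Lambda H\sqrt{\ln(2SAKH)}\Big)+e^{\Lambda H}\sum_{k=1}^K\epsilon_k+1.\label{eq:GZ}
\end{align}
Moreover, with $W:=CH\big(\sqrt M+\Lambda H\sqrt L\big)$,
\begin{equation}\label{eq:new}
\Reg(K)\le(1+\Lambda H)\bigg[2W\Big(SAH+2\sqrt{SAKH/\lambda_{\min}}\Big)+\sum_{k=1}^K\epsilon_k\bigg]+1 .
\end{equation}
\end{theorem}

The proof produces \eqref{eq:new} directly, and \eqref{eq:GZ} follows by rounding up. In \eqref{eq:new} the planning errors are multiplied by $1+\Lambda H$ instead of $e^{\Lambda H}$, and the leading term contains the geometric mean of $H$ and $1/\lambda_{\min}$ instead of their sum.

\begin{remark}\label{rem:poisson}
The proofs of Lemma~1 and Proposition~2 in the arXiv version of \citet{GZ} use the assertion that, given $T^k(z)$, the count $N^k(z)$ is Poisson with mean $\lambda(z)T^k(z)$. This can fail, because $T^k(z)$ depends on the jumps. Take one action and two alternating states, and let $z$ be the initial pair. The event $\{T^2(z)=H\}$ has positive probability, and $N^2(z)=0$ on it. Our proof does not use this assertion, and shows that the theorem is unaffected.
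\end{remark}

\section{Proofs}\label{sec:proofs}

We use Hoeffding's lemma \citep{Hoeffding}: if a random variable $Y$ takes values in $[0,1]$, then $\E e^{\theta(Y-\E Y)}\le e^{\theta^2/8}$ for all real $\theta$. When $k$ and $z$ are fixed, we drop them from the notation.

\subsection{Preliminary lemmas}

The first lemma records two consequences of the exponential law of the holding times.

\begin{lemma}\label{lem:basic}
{\rm(i)} Consider the sojourns of one or several episodes. If the weight $w_i\ge0$ is known at the start of sojourn $i$, then
\[
\E\sum_iw_i\,\xi_i=\E\sum_iw_i\,\lambda(z_i)\,\sigma_i .
\]
In particular, an episode has on average at most $\Lambda H$ jumps and at most $1+\Lambda H$ sojourns.

{\rm(ii)} Fix $k$, $z$ and $f:\cS\to\mathbb R$, and let $c:=\sum_yp(y|z)e^{f(y)}$. Then
\[
\E\exp\Big(\sum_yf(y)N^k(z,y)-(c-1)\lambda(z)T^k(z)\Big)\le1 .
\]
\end{lemma}

\paragraph{Proof of Lemma~\ref{lem:basic}.}
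Condition on the past at the start of a sojourn at $z$ with remaining time $h$. Both $\xi$ and $\lambda\sigma$ have mean $1-e^{-\lambda h}$, and summing over sojourns gives (i). The factor $\exp\big(\xi f(y)-(c-1)\lambda\sigma\big)$ has mean
\[
\int_0^hc\lambda e^{-c\lambda s}\,ds+e^{-c\lambda h}=1 .
\]
The exponential in (ii) is the product of these factors over the sojourns at $z$ in the first $k-1$ episodes, which are finite in number by (i). Every partial product has mean one, so Fatou's lemma gives (ii). \qed

\medskip
The second lemma gives the confidence bounds. Let $\cG_k$ be the event that
\begin{equation}\label{eq:G}
|\hat\lambda_k(z)-\lambda(z)|\le CH\beta_k(z)\quad\text{and}\quad \hat p_k(U|z)-p(U|z)\le\alpha_k(z)\qquad\text{for all $z$ and all $U\subseteq\cS$}.
\end{equation}
This event is determined by the first $k-1$ episodes.

\begin{lemma}\label{lem:conf}
If $KH\ge1$ and $\Lambda H\le K$, then $\Prob(\cG_k^c)\le2\delta$ for every $k\le K$.
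\end{lemma}

\paragraph{Proof of Lemma~\ref{lem:conf}.}
We start with the rates. Fix $z$ and $s\in\{H,2H,\dots,KH\}$ with $s>L/\Lambda$, and let $\theta=\pm\frac12\sqrt{L/(\Lambda s)}$. Since $|\theta|\le1$, we have $e^\theta-1\le\theta+\theta^2$. So Lemma~\ref{lem:basic}(ii) with $f\equiv\theta$ gives $\E\exp\big(\theta(N-\lambda T)-\theta^2\Lambda T\big)\le1$. By Markov's inequality,
\[
\Prob\big(T\le s,\ |N-\lambda T|>\sqrt{\Lambda Ls}\big)\le 2e^{-L/2+L/4}=\frac{\delta}{SAK}.
\]
With probability at least $1-\delta$, none of these events occurs for any $z$ and $s$. Suppose so. If $T\le L/\Lambda$, then $|\hat\lambda-\lambda|\le\Lambda=\beta$. If $T>L/\Lambda$, take $s=H\lceil T/H\rceil$. Then $s\le T+H\le(1+\Lambda H)T$ because $\Lambda T>1$, and so
\[
|\hat\lambda-\lambda|\le|N/T-\lambda|\le\sqrt{\Lambda Ls}/T\le\sqrt{1+\Lambda H}\,\beta .
\]
In both cases \eqref{eq:C} gives the first inequality in \eqref{eq:G}.

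For the transitions, fix $z$, $U$ and an integer $n\ge1$. Take $\theta=4\sqrt{M/n}$ and $f=\theta\big(1_U-p(U)\big)-\theta^2/8$. Hoeffding's lemma gives $c\le1$, so Lemma~\ref{lem:basic}(ii) and Markov's inequality yield
\[
\Prob\big(N=n,\ \hat p(U)-p(U)>\sqrt{M/n}\big)\le e^{-\theta\sqrt{Mn}+n\theta^2/8}=e^{-2M}\le\Big(\frac{\delta}{2^SSAK}\Big)^4,
\]
where the last step uses $KH\ge1$. There is nothing to prove when $N=0$. The total number of jumps has mean at most $\Lambda HK\le K^2$, so it exceeds $2K^2/\delta$ with probability at most $\delta/2$. A union bound over $z$, $U$ and $n\le2K^2/\delta$ shows that the second inequality in \eqref{eq:G} fails with probability at most $\delta/2+2\delta^3/(2^SSA)^3\le\delta$. \qed

\medskip
The third lemma bounds the regret of an episode by the time integral of the bonus. The expectation in it is over episode $k$ alone, with the earlier episodes held fixed.

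\begin{lemma}\label{lem:episode}
On $\cG_k$,
\[
V^*-V^{\pi^k}\le(1+\Lambda H)\Big(\epsilon_k+2\,\E^{\pi^k}\sum_ib^k(z_i)\,\sigma_i\Big).
\]
\end{lemma}

\paragraph{Proof of Lemma~\ref{lem:episode}.}
Let $u=\hat V^k$ and fix $z=(x,a)$. Write $F(t)=\cT^au(x,t)$, $\hat F(t)=\cT^{a,k}u(x,t)$ and $pu(t)=\sum_yp(y|z)u(y,t)$, and define $\hat pu$ likewise. Differentiating \eqref{eq:T} gives
\[
F'=r+\lambda(pu-F),\qquad \hat F'=r+b+\hat\lambda(\hat pu-\hat F).
\]
Hence $D:=\hat F-F$ satisfies $D(0)=0$ and
\begin{equation}\label{eq:ode}
D'+\hat\lambda D=b+(\hat\lambda-\lambda)(pu-F)+\hat\lambda(\hat pu-pu).
\end{equation}
Both $u$ and $F$ take values in $[0,H]$. By \eqref{eq:G}, the second term on the right is therefore at most $CH^2\beta$ in absolute value. The third term vanishes if $N=0$. Otherwise $\hat p$ is a probability vector within total variation distance $\alpha$ of $p$, and the third term is at most $\Lambda H\alpha\le CH\alpha$ in absolute value. By \eqref{eq:b}, the right-hand side of \eqref{eq:ode} thus lies in $[0,2b]$. Since $D(t)$ is its integral over $s\in[0,t]$ against $e^{-\hat\lambda(t-s)}$, we obtain
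\[
0\le\cT^{a,k}u(x,t)-\cT^au(x,t)\le2b^k(z)\,t .
\]
The stopping rule and \eqref{eq:Phi} give $u\le\Phi_ku\le u+\epsilon_k$. So, at every $(x,t)$,
\begin{align}
\cT^au&\le t\wedge\cT^{a,k}u\le\Phi_ku\le u+\epsilon_k&&\text{for every }a,\label{eq:upper}\\
u&\le\Phi_ku\le\cT^{a,k}u\le\cT^au+2b^k(x,a)\,t&&\text{for }a=\pi^k(x,t).\label{eq:lower}
\end{align}

Under any policy $\pi$, the sum $\sum_i\big[r(z_i)\sigma_i+u(y_i,h_i-\sigma_i)-u(x_i,h_i)\big]$ telescopes to the reward of the episode minus $u(x_0,H)$. Its terms are bounded and their number has finite mean. Conditioning each term on the past therefore gives
\[
V^\pi-u(x_0,H)=\E^\pi\sum_i(\cT^{a_i}u-u)(x_i,h_i).
\]
Inserting \eqref{eq:upper} for an arbitrary $\pi$, and \eqref{eq:lower} for $\pi^k$, we find
\[
V^*-(1+\Lambda H)\epsilon_k\le u(x_0,H)\le V^{\pi^k}+2\,\E^{\pi^k}\sum_ib^k(z_i)\,h_i .
\]
Finally, $h_i\le\sigma_i+H\xi_i$, and Lemma~\ref{lem:basic}(i) with $w_i=b^k(z_i)$ finishes the proof. \qed

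\subsection{Proof of Theorem~\ref{thm}}

It remains to add up the bonuses. This is done one pair at a time in the next proposition, which is proved in Section~\ref{sec:prop}.

\begin{proposition}\label{prop}
For every pair $z$,
\[
\E\sum_{k=1}^K\big(T^{k+1}(z)-T^k(z)\big)\,b^k(z)\le W\Big(H+2\sqrt{\E T^{K+1}(z)/\lambda(z)}\Big).
\]
\end{proposition}

\paragraph{Proof of Theorem~\ref{thm}.}
Since $\Reg(K)\le KH$, both bounds hold if $KH\le1$. Assume that $KH>1$.

If $\Lambda H>K$, then $W>K$ and \eqref{eq:new} is trivial for the same reason. Otherwise Lemmas~\ref{lem:conf} and~\ref{lem:episode} give
\[
\Reg(K)\le2\delta KH+(1+\Lambda H)\bigg[\sum_{k=1}^K\epsilon_k+2\sum_z\E\sum_{k=1}^K\big(T^{k+1}(z)-T^k(z)\big)\,b^k(z)\bigg].
\]
Here $2\delta KH=1$. As $\sum_zT^{K+1}(z)=KH$, Proposition~\ref{prop} and the Cauchy--Schwarz inequality bound the sum over $z$ by $W\big(SAH+2\sqrt{SAKH/\lambda_{\min}}\big)$. This proves \eqref{eq:new}.

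To deduce \eqref{eq:GZ}, put $\ell=\ln(2SAKH)\ge\ln2$ and $\kappa=\ln K/\ln(1+\ln K)$. The inequality $\ln v\le(v-1)/\sqrt v$ for $v\ge1$ shows that $\kappa^2\ge1+\ln K$. If $K<4SA$, then $KH\le2H\sqrt{SAK}$, which is less than the first term of \eqref{eq:GZ}. If $K\ge4SA$, then
\[
2\Big(SAH+2\sqrt{SAKH/\lambda_{\min}}\Big)\le\sqrt{SAK}\Big(H+4\sqrt{H/\lambda_{\min}}\Big)\le3\sqrt{SAK}\Big(H+\frac1{\lambda_{\min}}\Big).
\]
Also, for $\delta=1/(2KH)$,
\[
M\le2S+4\ell+2\ln K\le(2S+6\ell)\kappa^2,\qquad L=4(\ell+\ln2+\ln K)\le8\ell\kappa^2,
\]
so that $W\le CH\kappa\big(\sqrt{2S+6\ell}+4\Lambda H\sqrt\ell\big)$. Substituting these bounds in \eqref{eq:new}, and using $1+\Lambda H\le e^{\Lambda H}$ for the planning errors, gives \eqref{eq:GZ}. \qed

\subsubsection{Proof of Proposition~\ref{prop}}\label{sec:prop}

Write $T=T^{K+1}(z)$ and $N=N^{K+1}(z)$. Lay the sojourns at $z$ end to end, in order, on $[0,T]$. Let $n(s)$ be the number of them that end with a jump at or before $s$. Then $n(T^k)=N^k$, so $b^k=B(T^k)$ for the nonincreasing function
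\[
B(s):=CH\bigg(H\sqrt{\frac{\Lambda L}{s\vee(L/\Lambda)}}+\sqrt{\frac{M}{n(s)\vee1}}\bigg).
\]
Because $0\le T^{k+1}-T^k\le H$ and $B(0)\le W$,
\begin{equation}\label{eq:riemann}
\sum_{k=1}^K(T^{k+1}-T^k)B(T^k)\le\sum_{k=1}^K\bigg[H\big(B(T^k)-B(T^{k+1})\big)+\int_{T^k}^{T^{k+1}}\!B(s)\,ds\bigg]\le W+\int_0^TB(s)\,ds .
\end{equation}
The first term in the parentheses defining $B$ integrates to at most $2H\sqrt{\Lambda LT}\le2\Lambda H\sqrt{LT/\lambda}$. For the second term, note that $n(s)$ is constant during each sojourn and is known at its start. Applying Lemma~\ref{lem:basic}(i) in the first and last steps, and Jensen's inequality in between, we get
\[
\lambda\,\E\int_0^T\frac{ds}{\sqrt{n(s)\vee1}}=\E\sum_{j=0}^{N-1}\frac1{\sqrt{j\vee1}}\le2\,\E\sqrt N\le2\sqrt{\E N}=2\sqrt{\lambda\,\E T}.
\]
Together with $\E\sqrt T\le\sqrt{\E T}$, these bounds give $\E\int_0^TB(s)\,ds\le2W\sqrt{\E T/\lambda}$. Taking expectations in \eqref{eq:riemann} proves the proposition. \qed

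\section{Conclusions}\label{sec:conclusion}

The regret bound of \citet{GZ} follows from a likelihood ratio, a linear differential equation, a telescoping sum and a Riemann sum. Once the bonus is charged per unit of time, the random number of decisions in an episode enters only through its mean. We have not revisited the complementary lower bound in Theorem~2 of their paper. Our argument does not close the gap between the two bounds in $S$, $H$ and the holding-time rates.

\end{document}
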